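# Downgrading the 1-median in a tree in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the downgrading 1-median problem the vertex weights of a network are raised, subject to bounds and a budget, so that the best location of a single facility becomes as expensive as possible. Gassner solved this problem on a tree with $n$ vertices in $\mathcal O(n\log n)$ time. We give a deterministic $\mathcal O(n)$ time algorithm, which is optimal. More generally, $k\ge1$ linear constraints with coefficients of arbitrary sign can be handled with $2^{\mathcal O(k^2)}n$ arithmetic operations and comparisons. For fixed $k$ the running time remains linear on median networks that are given with an isometric embedding into a product of a fixed number of trees. The method also finds a weighted $\kappa$-centrum of a tree in linear time.

## 1 Introduction

This paper studies how fast one can find a change of vertex weights that does the most harm to an optimally located facility in a tree.

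Suppose that a depot is to supply the villages of a branching valley. Demand will grow before the depot is built. The growth in each village is bounded, and the total growth is limited by a few shared resources such as water and building land. The site will be chosen once the new demands are known, but the money for transportation has to be reserved today. The amount needed is the largest optimal transportation cost over all admissible growth patterns.

With one resource this is the downgrading 1-median problem. Gassner [7] solves it on trees by a binary search over centroids. Each step halves the set of candidate locations. The excluded vertices still compete for the budget, however, so each of the $\mathcal O(\log n)$ steps solves a knapsack problem on all $n$ vertices. We remove the logarithmic factor, and we do so for any fixed number of resources.

### 1.1 Related Problems

To our knowledge, the $\mathcal O(n\log n)$ bound of [7, Theorem 5], which concerns one budget constraint, is the best previous bound for trees. Planar versions were studied by Gassner [8] for the Manhattan metric and by Plastria [15] for the Euclidean metric. Our first step, exchanging maximization and minimization, follows the game-theoretic view of [8].

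The exchange leads to a sum of positive parts of functions that involve tree distances and a few real variables. Without the tree distances, such sums can be minimized in linear time in fixed dimension. This goes back to Zemel [17]; see also Megiddo and Tamir [13] and Ogryczak and Tamir [14]. The underlying tool is the multidimensional search of Megiddo [12], as improved by Clarkson [5] and Dyer [6]. Megiddo [11] combined centroids with pruning to find the weighted 1-center of a tree in linear time.

A closely related problem asks for a $\kappa$-centrum (usually written $k$-centrum), a point that minimizes the sum of the $\kappa$ largest weighted distances. It is solvable in linear time in rectilinear space of fixed dimension [14]. On trees with arbitrary weights and arbitrary $\kappa$, the best bound we know of is $\mathcal O(n\log n)$; see Tamir [16] and Kalcsics et al. [10].

### 1.2 Problem definition and organization of the paper

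Let $G=(V,E)$ be a connected graph with $n$ vertices, positive edge lengths and shortest path distance $d$. For weights $w\in\mathbb R_+^V$ put
$$z(w)=\min_{x\in V}\sum_{v\in V}w_v\,d(v,x).$$
We are given weights $w_v\ge0$, bounds $u_v\ge0$, cost vectors $c_v\in\mathbb R^k$ and a budget vector $B\in\mathbb R^k$, where $k\geq1$. The feasible modifications form the set
$$\Delta=\Big\{\delta\ \Big|\ \sum_{v\in V}\delta_vc_v\le B,\quad 0\le\delta_v\le u_v\text{ for all }v\in V\Big\}.$$
*Down1Median with $k$ constraints* asks for a $\delta\in\Delta$ that maximizes $z(w+\delta)$, or for the answer that $\Delta$ is empty. The problem of [7] is the case $k=1$ with nonnegative costs and budget.

Our main result, Theorem 2, solves this problem on a tree in $2^{\mathcal O(k^2)}n$ time. Section 2 introduces a dual problem. Section 3 adapts multidimensional search to it and keeps track of the dependence on the dimension.

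Section 4 contains the new step. After some centroid cuts, the excluded part of the tree sees the facility only through its distances to at most two vertices. We turn these distances into additional real variables. The dimension then grows at every level of the recursion, but the instances shrink fast enough to pay for this.

Section 5 derives the main result, and Section 6 treats median networks and the $\kappa$-centrum.

### 1.3 Notation

All algorithms are deterministic. As in [7], arithmetic operations and comparisons have unit cost. Constants hidden in exponents are absolute. We write $a^+=\max\{a,0\}$.

A tree $T$ is regarded as a continuum, so a *point* of $T$ is a vertex or an interior point of an edge. Its vertex set is $V(T)$. The *branches* at a point $x$ are the connected components of $T\setminus\{x\}$. For nonnegative vertex weights $W$, let $W(K)$ be the total weight of the vertices in $K\subseteq T$. A branch $K$ is *heavy* if $W(K)>\frac12W(T)$. At most one branch at $x$ is heavy. A vertex without a heavy branch exists and can be found in linear time (Goldman [9]). We call it a *centroid* for $W$.

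## 2 A dual problem and its optimality criterion

We need Goldman's criterion in the following form.

**Lemma 1 (Goldman [9]).** *Let $W\ge0$ and $\varphi(y)=\sum_vW(v)d(v,y)$, and let $K$ be a branch at a point $x$. If $K$ is not heavy, then $\varphi(y)\ge\varphi(x)$ for all $y\in K$. If $K$ is heavy, then $x$ does not minimize $\varphi$.*

*Proof.* For $y\in K$ we have $\varphi(y)-\varphi(x)\ge d(x,y)\,(W(T)-2W(K))$, with equality if $y$ is close enough to $x$. ∎

An *instance* $I$ with $p\ge0$ trees and dimension $k\ge0$ consists of

- trees $T_1,\dots,T_p$, each with at least one edge, with positive edge lengths and distances $d_1,\dots,d_p$;
- an affine function $f_0(t)=g_0\cdot t+b_0$ on $\mathbb R^k$;
- $N$ *terms*
$$f_j(x,t)=\sum_{i=1}^pa_{ij}\,d_i(v_{ij},x_i)+g_j\cdot t+b_j\qquad(j=1,\dots,N),$$
where $a_{ij}\ge0$ and $v_{ij}\in V(T_i)$.

We call $v_{ij}$ the *anchor* of $f_j$ in $T_i$. Different terms may share an anchor. A term is *flat* if all its coefficients $a_{ij}$ are zero. The *size* of $I$ is $1+N+\sum_i|V(T_i)|$.

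With $X=T_1\times\dots\times T_p$, the objective function is
$$F(x,t)=f_0(t)+\sum_{j=1}^Nf_j(x,t)^+,\qquad (x,t)\in X\times\mathbb R^k .$$
The instance is *bounded* if $F$ is bounded from below. To *solve* it means to find a minimizer of $F$.

Two points of $X\times\mathbb R^k$ are joined by a *segment*, on which every coordinate moves at constant speed along its shortest path. The distance from a fixed vertex is convex along any path of a tree, and $a_{ij}\ge0$. Hence $F$ is convex on every segment. In particular, local minimizers are global, and the segment between two minimizers consists of minimizers.

For multipliers $\lambda\in[0,1]^N$ define
$$L(\lambda;x,t)=f_0(t)+\sum_{j=1}^N\lambda_jf_j(x,t),\qquad g(\lambda)=g_0+\sum_{j=1}^N\lambda_jg_j,\qquad W_i^\lambda(v)=\sum_{j:\,v_{ij}=v}\lambda_ja_{ij}.$$
Then $F=\max_\lambda L(\lambda;\cdot)$, and $L$ separates by coordinates:
$$L(\lambda;x,t)=\sum_{i=1}^p\sum_{v\in V(T_i)}W_i^\lambda(v)\,d_i(v,x_i)+g(\lambda)\cdot t+b_0+\sum_{j=1}^N\lambda_jb_j.\tag{1}$$

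A vector $\lambda\in[0,1]^N$ is a *certificate* for $\xi=(x,t)$ if the following conditions hold.

- **(C1)** $L(\lambda;\xi)=F(\xi)$. Equivalently, $\lambda_j=1$ whenever $f_j(\xi)>0$, and $\lambda_j=0$ whenever $f_j(\xi)<0$.
- **(C2)** $g(\lambda)=0$.
- **(C3)** For every $i$, no branch of $T_i$ at $x_i$ is heavy for $W_i^\lambda$.

Let $D=\{\lambda\in[0,1]^N\mid g(\lambda)=0\}$.

**Lemma 2.** *An instance is bounded if and only if $D\ne\emptyset$. In this case $F$ has a minimizer, and the minimizers are exactly the points that have a certificate.*

*Proof.* If $D=\emptyset$, then $0$ is not in the compact convex set $g([0,1]^N)$. So some $t$ satisfies $g(\lambda)\cdot t\le-1$ for all $\lambda$. By (1), $F(x,\theta t)\to-\infty$ as $\theta\to\infty$.

Now let $D\neq\emptyset$. If $\lambda$ is a certificate for $\xi$, then $\xi$ minimizes $L(\lambda;\cdot)$ by (1) and Lemma 1. Thus $F(\xi')\ge L(\lambda;\xi')\ge L(\lambda;\xi)=F(\xi)$ for all $\xi'$, and $\xi$ is a minimizer.

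Put $Y=V(T_1)\times\dots\times V(T_p)$, and let $\lambda^*$ attain
$$Z=\max_{\lambda\in D}\min_{y\in Y}L(\lambda;y,0).$$
The function $L(\lambda^*;\cdot)$ does not depend on $t$ and is affine along every edge. Hence $F(\xi)\ge L(\lambda^*;\xi)\ge Z$ for all $\xi$.

By the minimax theorem there is a random element $y$ of $Y$ with $\max_{\lambda\in D}\mathbb E\,L(\lambda;y,0)=Z$. Linear programming duality, applied to the equations $g(\lambda)=0$, gives a $t\in\mathbb R^k$ with
$$\mathbb E\,L(\lambda;y,t)\le Z\qquad\text{for all }\lambda\in[0,1]^N.$$
Fix $i$, and consider for each $v\in V(T_i)$ the closed ball around $v$ with radius $\rho_v=\mathbb E\,d_i(v,y_i)$. These balls are subtrees. They intersect pairwise because $\rho_v+\rho_{v'}\ge d_i(v,v')$. By the Helly property of subtrees they have a common point $x_i$. Since $a_{ij}\geq 0$, we get $L(\lambda;x,t)\le\mathbb E\,L(\lambda;y,t)\le Z$ for all $\lambda$. So $F$ attains its minimum $Z$ at $(x,t)$.

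Finally, every minimizer $\xi$ satisfies $Z=F(\xi)\ge L(\lambda^*;\xi)\ge Z$. This gives (C1) for $\lambda^*$. It also shows that $\xi$ minimizes $L(\lambda^*;\cdot)$, which gives (C3) by Lemma 1. Thus $\lambda^*$ is a certificate for $\xi$. ∎

A *certificate test* for a given point finds a certificate or reports that none exists.

## 3 Removing flat terms

The next lemma is known. We include its proof because the dimension will not stay fixed, so the dependence on $k$ matters.

**Lemma 3 (Megiddo [12], Clarkson [5], Dyer [6]).** *Let $N\ge1$ affine functions on $\mathbb R^k$, $k\ge1$, be given, and let $t^*\in\mathbb R^k$ be unknown. A query returns the sign ($-$, $0$ or $+$) at $t^*$ of a non-constant affine function of our choice. With at most $16^k$ queries and $2^{\mathcal O(k)}N$ further time, one can determine the signs at $t^*$ of at least half of the given functions.*

*Proof.* Constant functions need no query. For $k=1$, compare $t^*$ with a median of the zeros of the other functions.

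Let $k\ge2$. One recursive call settles half of the functions that do not depend on $t_k$. Scale the others so that $t_k$ has coefficient 1. If their number is odd, query one of them directly. Let $\sigma$ be a median of the coefficients of $t_{k-1}$ in the rest, and replace the coordinate $t_k$ by $y=t_k+\sigma t_{k-1}$. These functions can now be grouped into pairs
$$f=y+\alpha t_{k-1}+\cdots,\qquad f'=y-\beta t_{k-1}+\cdots\qquad(\alpha,\beta\ge0).$$
For each pair choose $\theta\in[0,1]$ with $\theta\alpha=(1-\theta)\beta$. Then $e=\theta f+(1-\theta)f'$ does not depend on $t_{k-1}$, and $e'=f-f'$ does not depend on $y$. Since
$$f=e+(1-\theta)e',\qquad f'=e-\theta e',$$
the signs of $e$ and $e'$ determine the sign of $f$ or of $f'$.

Three successive calls in dimension $k-1$ settle all but at most $1/8$ of the functions $e$. Three more do the same for the functions $e'$. So at least $3/4$ of the pairs yield a sign.

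Altogether, seven calls and one query settle at least $3/8$ of the given functions. Doing this twice leaves a fraction of at most $25/64<1/2$. The number of queries satisfies $Q_k\le14Q_{k-1}+2$, so $Q_k\le16^k$. With linear-time median finding, the same recursion gives the time bound. ∎

Let $H\subset\mathbb R^k$ be a hyperplane. Eliminating one coordinate of $t$ by the equation of $H$ gives the *restriction* $I|H$. It has dimension $k-1$, the same trees, and the same numbers of flat and non-flat terms. It is bounded if $I$ is. Condition (C2) for $I|H$ says that $g(\lambda)$ is a multiple of a normal vector of $H$.

**Lemma 4.** *Let $I$ be a bounded instance of dimension $k\ge1$ and size $n$. One can either solve $I$ or construct an instance with the same trees, the same non-flat terms, the same minimizers and at most half as many flat terms. This requires*

- *solving at most $16^k$ restrictions of $I$,*
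- *at most $2\cdot16^k$ certificate tests in $I$ and its restrictions, and*
- *$2^{\mathcal O(k)}(p+1)n$ further time.*

*Proof.* If there are no flat terms, there is nothing to do. Otherwise apply Lemma 3 to the flat terms and answer a query $\psi$ as follows.

Let $H=\{t\mid\psi(t)=0\}$ and compute a minimizer $\xi=(x,t)$ of $I|H$. If $\xi$ has a certificate in $I$, then $I$ is solved and we stop. Otherwise $F(\xi)>\min F$. Compute a certificate $\lambda$ for $\xi$ in $I|H$, and write $g(\lambda)=\eta\nabla\psi$. By (1) and Lemma 1, every point $(x',t')$ satisfies
$$F(x',t')\ge L(\lambda;x',t')\ge L(\lambda;x,t')=F(\xi)+\eta\,\psi(t').$$
Hence $\eta\,\psi(t')<0$ at every minimizer $(x',t')$ of $F$. So $\psi$ has the same known nonzero sign at all minimizers, and we return this sign.

Suppose that the search ends without solving $I$. Let $U\subseteq\mathbb R^k$ be the set of points consistent with all answers. It is open, and $X\times U$ contains all minimizers of $F$. The search runs identically for every $t^*\in U$, so the signs it derives hold throughout $U$. Delete the settled terms and add the positive ones among them to $f_0$. The new objective function $F'$ equals $F$ on $X\times U$.

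Every minimizer $\xi^*$ of $F$ is a local, and hence global, minimizer of $F'$. In particular $\min F'=\min F$. Conversely, let $\xi'$ minimize $F'$. Then $F'$ equals $\min F$ on the segment from $\xi^*$ to $\xi'$. The minimizers of $F$ form a nonempty closed subset of this segment. This subset is also open in the segment, because $F=F'$ near every minimizer of $F$. So it is the whole segment, and $\xi'$ minimizes $F$. ∎

A *box system* with $k$ equations has the form $\sum_{j=1}^N\lambda_jg_j=b$, $\lambda\in[0,1]^N$, where $g_j,b\in\mathbb R^k$. To solve it means to find a solution or to report that none exists. For fixed $k$ the following result is known [13, 17]. Again we need an explicit bound in $k$.

**Lemma 5.** *Bounded instances without trees of dimension $k$ and size $n$ can be solved in $2^{\mathcal O((k+1)^2)}n$ time. The same bound holds for box systems with $k$ equations and fewer than $n$ variables.*

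*Proof.* We first reduce a box system with $k$ equations to at most $k$ instances without trees of dimension at most $k-1$.

If $b=0$, which includes the case $k=0$, take $\lambda=0$. Otherwise minimize $\sum_j(g_j\cdot t)^+$ on the hyperplane $b\cdot t=1$. This is a bounded instance of dimension $k-1$. Let $t$ be a minimizer and $\nu$ its value. Any solution $\lambda$ of the system gives $1=\sum_j\lambda_j\,g_j\cdot t\le\nu$. So there is no solution if $\nu<1$.

Let $\nu\ge1$. By Lemma 2, $t$ has a certificate $\lambda'$, and $\sum_j\lambda'_jg_j$ is a multiple of $b$. Taking the scalar product with $t$ shows that it equals $\nu b$. Therefore the box system
$$\sum_{j:\,g_j\cdot t=0}\lambda_jg_j=\nu b-\sum_{j:\,g_j\cdot t>0}g_j$$
has a solution. Its columns and its right-hand side are orthogonal to $t\ne0$, so an equation that belongs to a nonzero coordinate of $t$ is redundant. Drop it and solve the remaining system recursively. Set $\lambda_j=1$ where $g_j\cdot t>0$ and $\lambda_j=0$ where $g_j\cdot t<0$. Then $\lambda/\nu$ solves the original system.

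Next we show by induction that instances without trees of dimension at most $k$ can be solved in time $\tau_kn$, where $\tau_0=\mathcal O(1)$ and $\tau_k\le2^{\mathcal O(k)}\tau_{k-1}$. Dimension 0 is trivial. For $k\ge1$ apply Lemma 4 until the instance is solved or no term is left. In the latter case the objective is affine and has a minimizer, so every point is a minimizer.

The sizes of the instances to which Lemma 4 is applied add up to $\mathcal O(n)$. Each restriction has dimension $k-1$. Each certificate test is a box system with at most $k$ equations, so it needs at most $k$ instances of dimension at most $k-1$. This gives the bound on $\tau_k$, and both claims follow. ∎

In the presence of trees, (C3) may comprise many inequalities. We handle them by extending an observation from [7, Lemma 3]: a violated branch constraint can be replaced by an equation, and this equation implies all other branch constraints at the same point.

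**Lemma 6.** *In an instance with $p$ trees, dimension $k$ and size $n$, a certificate test takes $2^{\mathcal O((k+p+1)^2)}n$ time.*

*Proof.* Let $(x,t)$ be the given point. One traversal of each tree gives the distances from $x_i$ and the branches at $x_i$. Fix the multipliers prescribed by (C1). Then (C2) is a box system with $k$ equations in the remaining multipliers.

For a box system $S$ in these variables, we define a procedure Find$(S,i)$. It returns a solution of $S$ that satisfies (C3) for $T_1,\dots,T_i$, or reports that none exists. For $i=0$ it uses Lemma 5. For $i\ge1$ it first calls Find$(S,i-1)$. If there is no solution, or if the solution $\lambda^0$ obtained has no heavy branch at $x_i$, it returns this answer.

Otherwise let $K$ be the heavy branch. Let $S'$ consist of $S$ and the linear equation
$$W_i^\lambda(K)=\tfrac12W_i^\lambda(T_i),\tag{2}$$
and return Find$(S',i-1)$.

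Equation (2) implies (C3) for $T_i$, so any vector returned is correct. Conversely, let $\lambda^1$ solve $S$ and satisfy (C3) for $T_1,\dots,T_i$. The branch $K$ is heavy for $\lambda^0$ and not for $\lambda^1$, so some convex combination of the two satisfies (2). This combination also satisfies $S$ and (C3) for $T_1,\dots,T_{i-1}$, since these conditions are linear. Hence Find$(S',i-1)$ succeeds.

In total, Find$(S,p)$ solves at most $2^p$ box systems with at most $k+p$ equations each. ∎

## 4 Solving the dual problem in linear time

Lemma 4 removes only flat terms. In this section we make almost all terms flat, at the price of $2p$ additional dimensions. The first tool is a version of the centroid step of [7].

**Lemma 7.** *Let $I$ be bounded and $r\in V(T_i)$. By solving one bounded instance with $p-1$ trees, the same dimension and smaller size, and performing one certificate test in it, one finds a branch $K$ at $r$ such that $F$ has a minimizer with $x_i\in K\cup\{r\}$.*

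*Proof.* Fixing $x_i=r$ gives a bounded instance with $p-1$ trees. Compute a minimizer $\xi$, regarded as a point of $X\times\mathbb R^k$, and a certificate $\lambda$ for it in that instance. Let $K$ be the heavy branch at $r$ for $W_i^\lambda$, or an arbitrary branch at $r$ if none is heavy.

Conditions (C1) and (C2) hold, and (C3) holds for all trees other than $T_i$. So (1) and Lemma 1 give
$$F(\xi')\ge L(\lambda;\xi')\ge L(\lambda;\xi)=F(\xi)$$
for every $\xi'=(x',t')$ with $x'_i\notin K$. If such a point $\xi'$ is a minimizer, then so is $\xi$. ∎

A *cut at $r$* finds this branch and replaces $T_i$ by $K\cup\{r\}$. Every anchor $v_{ij}$ outside the new tree is moved to $r$, and $a_{ij}d_i(v_{ij},r)$ is added to $b_j$. The new objective function is the restriction of $F$ to the smaller domain. By Lemma 7, each of its minimizers is a minimizer of $F$. The size does not increase.

We *mark* every vertex at which we cut. Initially no vertex is marked. The *load* of an unmarked vertex is one plus the number of terms anchored at it, and the load of a marked vertex is zero. The load of a tree is the sum of the loads of its vertices. Keeping at most two boundary vertices, as in the next lemma, is a standard device in tree algorithms (see, e.g., [1]).

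**Lemma 8.** *Let $I$ be bounded and of size $n$, and let $s\ge1$ be an integer. After at most $2ps$ cuts, at vertices that can each be found in linear time, every tree has at most two marked vertices and load less than $2^{-s}n$.*

*Proof.* Initially each tree has load less than $n$. Apply the following round $s$ times to each tree.

First cut at a centroid for the loads. Anchors move only to the newly marked vertex, so the load of the tree drops to at most half its value. At most three marked vertices remain.

If there are three, give each of them weight 1 and all other vertices weight 0, and cut at a centroid for these weights. Each branch at this centroid contains at most one marked vertex. So at most two marked vertices remain after the cut, and the load does not increase. ∎

For an instance obtained from Lemma 8, put $M=1+\sum_{i,j}a_{ij}$. Its *lifting* $\hat I$ is defined as follows. For every $i$ and every marked vertex $r$ of $T_i$:

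- introduce a new real variable $h_{ir}$;
- in every term with $v_{ij}=r$, replace $a_{ij}d_i(r,x_i)$ by $a_{ij}h_{ir}$;
- add the new term $M\,(d_i(r,x_i)-h_{ir})$.

Let $\hat F(x,t,h)$ be the objective function of $\hat I$. The *core size* of an instance is its size minus the number of its flat terms.

**Lemma 9.** *The lifting $\hat I$ is bounded, and if $(x,t,h)$ minimizes $\hat F$, then $(x,t)$ minimizes $F$. It has dimension at most $k+2p$, size at most $2n$ and fewer than $n$ flat terms. If $p\geq1$ and $n>2^s$, its core size is at most $6p\,2^{-s}n$.*

*Proof.* Let $\hat f_j$ be the modified term $f_j$. Since $a_{ij}\ge0$,
$$f_j(x,t)^+\le\hat f_j(x,t,h)^++\sum_{i:\ v_{ij}\text{ marked}}a_{ij}\big(d_i(v_{ij},x_i)-h_{iv_{ij}}\big)^+.$$
Summing over $j$ gives $F(x,t)\le\hat F(x,t,h)$ by the choice of $M$. Equality holds if $h_{ir}=d_i(r,x_i)$ for all $i$ and $r$. This proves the first claim.

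At most $2p$ variables and $2p\le n$ terms are added, and the added terms are not flat. This proves the second claim.

An old term can remain non-flat only if one of its anchors is unmarked. So the non-flat old terms and the unmarked vertices together number at most the total load, which is less than $p\,2^{-s}n$. There are at most $2p$ marked vertices and at most $2p$ new terms. Hence the core size is at most $1+4p+p\,2^{-s}n\le6p\,2^{-s}n$. ∎

We can now state the algorithm. It uses an absolute integer constant $A\ge4$, which is fixed in the proof of Theorem 1.

**Solve$(I)$.** The input is a bounded instance with $p$ trees, dimension $k$ and size $n$. Put $q=k+p+1$ and $s=9Aq^2$, and regard all vertices as unmarked.

- **Step 1 (No trees):** If $p=0$, solve $I$ by Lemma 5 and stop.
- **Step 2 (Shrinking the trees):** Apply Lemma 8. Use Solve for the instances with $p-1$ trees that the cuts require.
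- **Step 3 (Small instances):** If $n>2^s$, go to Step 4. Otherwise all loads are zero, so each $T_i$ is a single edge $(r_i,r_i')$, say of length $\ell_i$. Replace $d_i(r_i,x_i)$ by a real variable $y_i$ and $d_i(r'_i,x_i)$ by $\ell_i-y_i$. Add the terms $-My_i$ and $M(y_i-\ell_i)$. Solve this instance without trees by Lemma 5, let $x_i$ be the point at distance $y_i$ from $r_i$, and stop.
- **Step 4 (Lifting):** Construct $\hat I$.
- **Step 5 (Removing flat terms):** Compute $(x,t,h)=\text{Reduce}(\hat I,s)$ and return $(x,t)$.

**Reduce$(J,s)$.** The input is a bounded instance $J$, and the output is a minimizer.

- **Step R1:** If $J$ has dimension 0, its flat terms are constants. Add their positive parts to $f_0$ and delete them. Otherwise apply Lemma 4 $s$ times in succession, solving every restriction by Reduce$(\cdot,s)$. If one of these applications finds a minimizer, return it.
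- **Step R2:** Apply Solve to the resulting instance and return its answer.

**Theorem 1.** *There is an absolute constant $A$ such that Solve finds a minimizer of every bounded instance with $p$ trees, dimension $k$ and size $n$ in time at most $2^{A(k+p+1)^2}n$.*

*Proof.* We use induction on $p$ and, for fixed $p$, on $n$. The claim is proved for all $k$ simultaneously. For $p=0$ it is Lemma 5, provided that $A$ is large enough. So let $p\ge1$, and hence $q\ge2$.

*Correctness.* The calls in Step 2 have fewer trees, so the induction hypothesis applies to them.

In Step 3 the new objective equals $F$ when $0\le y_i\le\ell_i$ for all $i$. If some $y_i$ lies outside its interval, moving it to the nearer endpoint strictly decreases the objective, by the choice of $M$. So the new instance is bounded and its minimizers correspond to minimizers of $F$. It has dimension $k+p$ and size at most $n$.

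Consider Step 5. Neither a restriction nor Step R1 changes the core size or increases the number of flat terms. By Lemma 9, every instance given to Reduce has fewer than $n$ flat terms and core size at most $6p\,2^{-s}n$. After Step R1, fewer than $2^{-s}n$ flat terms remain. Thus every instance passed to Solve in Step R2 has $p$ trees, dimension at most $k+2p$, and size at most
$$7p\,2^{-s}n<n.\tag{3}$$
By the induction hypothesis these instances are solved correctly. Lemma 4 and induction on the dimension of $J$ now show that Reduce is correct. By Lemmata 7 and 9, so is Solve.

*Running time.* Step 2 makes at most $2ps$ calls of Solve. Each takes time at most $2^{A(q-1)^2}n$.

Next we count the calls of Reduce in Step 5, leaving out those made inside nested calls of Solve. Their dimensions are at most $k+2p\le2q$. Each directly makes at most $s\,16^{2q}$ calls whose dimension is smaller by one. So their total number is at most
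$$\sum_{e=0}^{2q}\big(s\,16^{2q}\big)^e\le(2s)^{2q}\,2^{16q^2}=:R.$$
Each of them calls Solve at most once. For such a call, the dimension plus the number of trees plus one is at most $3q$. By (3) and the choice of $s$, the call takes time at most
$$2^{9Aq^2}\cdot7p\,2^{-s}n=7pn.$$

The remaining work consists of Steps 3 and 4 and the non-recursive parts of at most $2ps$ cuts and at most $sR$ rounds of Step R1. By Lemmata 4, 5 and 6, each of these takes time at most $2^{\gamma q^2}n$. Here $\gamma$ is an absolute constant that does not depend on $A$.

The total time divided by $n$ is therefore at most
$$2ps\,2^{A(q-1)^2}+7pR+(2+2ps+sR)\,2^{\gamma q^2}\ \le\ 18Aq^3\,2^{A(q-1)^2}+11qsR\,2^{\gamma q^2}.$$
For $A\ge4$ and $q\ge2$ we have $36Aq^3\le2^{A(2q-1)}$. So the first summand on the right is at most $\frac12\,2^{Aq^2}$. The binary logarithm of the second summand is at most
$$\log_2(11q)+(2q+1)\log_2(18Aq^2)+(16+\gamma)q^2\le(\gamma'+2\log_2A)\,q^2,$$
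where $\gamma'$ depends only on $\gamma$. Choose $A$ so large that also $\gamma'+2\log_2A\le A-1$. This choice is independent of $p$, $k$ and $n$. The second summand is then at most $\frac12\,2^{Aq^2}$ as well, which completes the induction. ∎

## 5 Downgrading the 1-median in a tree

It remains to write Down1Median as an instance in the above sense and to recover the weight modification from a certificate.

**Theorem 2.** *Down1Median with $k\ge1$ constraints on a tree with $n$ vertices can be solved deterministically in $2^{\mathcal O(k^2)}n$ time. In particular, the problem with one budget constraint, or with any fixed number of them, can be solved in $\mathcal O(n)$ time.*

*Proof.* We may assume that the tree has an edge, since a leaf with weight 0 and bound 0 can be attached. Put $C=1+\|B\|_1+\sum_vu_v\|c_v\|_1$. This number exceeds the slack of every budget constraint at every $\delta\in\Delta$. Consider the instance with the given tree, dimension $k$, $f_0(t)=B\cdot t$, and three kinds of terms:
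$$w_v\,d(v,x)\quad(v\in V),\qquad u_v\big(d(v,x)-c_v\cdot t\big)\quad(v\in V),\qquad -C\,t_l\quad(l=1,\dots,k).$$
Its size is $3n+k+1$.

Write the multipliers as $\lambda=(\alpha,\beta,\sigma)$ according to the three kinds, and put $\delta_v=u_v\beta_v$. The equation $g(\lambda)=0$ reads
$$\sum_{v\in V}\delta_vc_v+C\sigma=B.$$
So every $\lambda\in D$ yields a $\delta\in\Delta$. Conversely, every $\delta\in\Delta$ arises from some $\lambda\in D$ with $\alpha=(1,\dots,1)$. For $\lambda\in D$ we have
$$L(\lambda;x,t)=\sum_{v\in V}(\alpha_vw_v+\delta_v)\,d(v,x).\tag{4}$$

Use Lemma 5 to decide whether $D$, and thus $\Delta$, is empty. If it is not, the instance is bounded by Lemma 2. Compute a minimizer $(x^*,t^*)$ by Theorem 1 and a certificate $\lambda^*$ by Lemma 6. We claim that the corresponding $\delta^*\in\Delta$ is optimal.

The point $(x^*,t^*)$ minimizes $L(\lambda^*;\cdot)$. By (4), every vertex $y$ satisfies
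$$F(x^*,t^*)=L(\lambda^*;x^*,t^*)\le L(\lambda^*;y,t^*)\le\sum_{v\in V}(w_v+\delta^*_v)\,d(v,y).$$
Hence $F(x^*,t^*)\le z(w+\delta^*)$.

On the other hand, let $\delta\in\Delta$, and choose a corresponding $\lambda\in D$ with $\alpha=(1,\dots,1)$. Then
$$F(x^*,t^*)\ge L(\lambda;x^*,t^*)=\sum_{v\in V}(w_v+\delta_v)\,d(v,x^*)\ge z(w+\delta).\tag{5}$$
The last inequality holds because a weighted distance sum is affine on every edge of a tree and so attains its minimum at a vertex. Therefore $z(w+\delta)\le z(w+\delta^*)$. ∎

For fixed $k$ the bound is best possible, since the output has $n$ entries. A 1-median for the modified weights is obtained in linear time as a centroid for $w+\delta^*$. Edges of length zero can be allowed as well: contract them and keep the terms of all original vertices.

## 6 Median networks and the κ-centrum

A network is a *median network* if any three vertices have a unique *median*, that is, a vertex that lies on a shortest path between each two of them. An *isometric embedding* into a product of trees $T_1,\dots,T_p$ assigns vertices $\pi_i(v)\in V(T_i)$ to each $v\in V$ such that
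$$d(v,v')=\sum_{i=1}^pd_i\big(\pi_i(v),\pi_i(v')\big)\qquad\text{for all }v,v'\in V.$$

Rectangular grids and, more generally, Cartesian products of trees are median networks with such an embedding. Further examples, with unit edge lengths, are partial double trees, where $p=2$, and finite squaregraphs, where $p\le5$ (Bandelt, Chepoi and Eppstein [3, 4]).

**Theorem 3.** *Let a median network with $n$ vertices be given together with an isometric embedding into a product of $p\geq 1$ trees that have $n'$ vertices in total. Then Down1Median with $k$ constraints can be solved in $2^{\mathcal O((k+p)^2)}(n+n')$ time.*

*Proof.* For $x\in X$ put $d(v,x)=\sum_id_i(\pi_i(v),x_i)$. With this definition, the terms in the proof of Theorem 2 form an instance with $p$ trees. That proof carries over once the last inequality of (5) is justified. We thus have to show that
$$\min_{x\in X}\sum_{v\in V}W_v\,d(v,x)=z(W)\qquad\text{for all }W\in\mathbb R_+^V.$$
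This is a form of the majority rule for median graphs [2], and we give the short argument. Both sides are continuous in $W$. So we may assume that no subset of $V$ has exactly half of the total weight.

An edge $e$ of $T_i$ splits $V(T_i)$ into two parts and, through $\pi_i$, splits $V$ into two parts. Let $V_e\subseteq V$ be the part with more than half of the weight. Any two of the sets $V_e$ intersect, whether or not they come from the same tree.

If a vertex $y$ lies on a shortest path between $v,v'\in V_e$, then the triangle inequality is tight in every coordinate. So $\pi_i(y)$ lies on the path from $\pi_i(v)$ to $\pi_i(v')$, and $y\in V_e$.

It follows by induction on $m$ that any $m\ge3$ of these sets intersect. Indeed, for $l=1,2,3$ choose a vertex that lies in all $m$ sets except possibly the $l$-th. Each set contains at least two of the three chosen vertices and hence their median.

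So some vertex $y$ lies in all sets $V_e$. Place each weight $W_v$ on $\pi_i(v)$. The branch at $\pi_i(y)$ that starts with the edge $e$ then has weight $W(V\setminus V_e)$, so it is not heavy. By Lemma 1, the point $(\pi_1(y),\dots,\pi_p(y))$ attains the minimum over $X$. ∎

For a tree with weights $w_v\ge0$ and an integer $1\le\kappa\le n$, let $S_\kappa(x)$ be the sum of the $\kappa$ largest values $w_vd(v,x)$. A *$\kappa$-centrum* is a minimizer of $S_\kappa$.

**Theorem 4.** *Let a tree with $n$ vertices and nonnegative weights, numbers $\mu_1,\dots,\mu_k\ge0$ and integers $\kappa_1,\dots,\kappa_k\in\{1,\dots,n\}$ be given. Then $\sum_l\mu_lS_{\kappa_l}$ can be minimized, over all points or over all vertices, in $2^{\mathcal O(k^2)}n$ time. In particular, a weighted $\kappa$-centrum can be found in $\mathcal O(n)$ time, with a constant independent of $\kappa$.*

*Proof.* We use the identity
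$$S_\kappa(x)=\min_{t\in\mathbb R}\Big(\kappa t+\sum_{v\in V}\big(w_vd(v,x)-t\big)^+\Big)$$
of Ogryczak and Tamir [14]. With one variable $t_l$ for each $l$, it gives an instance with one tree, dimension $k$ and $kn$ terms. The objective is nonnegative, so Theorem 1 yields an optimal point $x^*$.

Each $S_\kappa$ is a maximum of functions that are convex along paths. Hence $\sum_l\mu_lS_{\kappa_l}$ does not decrease along any path that starts at $x^*$. The better endpoint of an edge containing $x^*$ is therefore an optimal vertex. ∎

## 7 Conclusion

We have shown that the 1-median of a tree can be downgraded in linear time under any fixed number of linear constraints. The same holds for median networks that come with an isometric embedding into a product of a fixed number of trees.

The constants in our analysis are very large, and we do not claim that the algorithm outperforms that of [7] on inputs of practical size. A linear-time algorithm with a small constant for a single budget would be useful. It also remains open whether the factor $2^{\mathcal O(k^2)}$ can be lowered, and whether linear time is possible on all median networks.
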